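# An Integer-Valued Energy for Sequential Retrieval in Input-Driven Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static retrieval in Hopfield networks is understood globally because an energy decreases along every trajectory. Sequential retrieval in continuous time has lacked such a principle, and its theory rests on reduced models in which transitions are instantaneous. This work provides one for the two-timescale input-driven plasticity (IDP) Hopfield network storing a cycle of balanced memories. We prove that the number of peaks of the activity profile along the cycle never increases, for every gain, timescale ratio and sigmoidal activation. As a consequence, a cued network never skips a memory and never steps back. If the reasoning layer is at least twice as slow as the feature layer, it cannot stall on a memory either. For cycles of length $P\ge5$ we then classify the outcomes of a cue. With the HardTanh activation, and apart from finitely many gains, the network either collapses or replays the cycle forever. The only exception is a spurious attractor that exists exactly when $P$ is odd and the gain exceeds an explicit threshold. For $\tanh$, the corresponding dichotomy also holds for random memories, for all time and with high probability. The same energy applies to Kleinfeld-type and softmax sequence networks.

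## 1 Introduction

The appeal of the Hopfield model lies in one inequality. Its energy decreases along trajectories, so the long-time behavior can be described without solving the equations (Hopfield, 1982, 1984). A network that moves forever through a sequence of memories admits no strictly decreasing energy, and basic questions then have to be settled by other means. Can the network skip a memory or go backwards? Can one train of recall split into two? Can it become trapped halfway through a transition?

Kleinfeld (1986) and Sompolinsky and Kanter (1986) generated sequences with slow asymmetric couplings. Herz et al. (1991) found a Lyapunov functional for clocked networks whose delayed couplings obey an extended symmetry. Continuous-time networks that store cycles have been studied through bifurcations and heteroclinic orbits (Zhang et al., 2013; Chossat and Krupa, 2014), and modern variants through capacity and escape-time estimates (Chaudhry et al., 2023; Karuvally et al., 2025). Betteti et al. (2026a) introduced the two-timescale IDP network. Assuming instantaneous relaxation of the fast layer, they obtained a scalar map that predicts either collapse or self-sustained retrieval. Betteti et al. (2026b) added a slow–fast geometry with two competing memories. They leave open the range of timescale ratios for which transitions arise intrinsically, as well as the softmax case.

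In this paper we treat the full equations, with all memories competing and no singular limit. The main observation is that, although every overlap depends on every memory, the *differences* between memories obey a cyclic system with nearest-neighbor positive coupling. For such systems the number of sign changes cannot increase (Mallet-Paret and Smith, 1990; Smith, 1990), in analogy with the lap number of Matano (1982). That tool is classical, and Hofbauer et al. (1991) applied it to the hypercycle. Here it yields an energy for sequential retrieval and controls the order of recall. A second, real-valued function excludes stalling, and the two together determine the fate of a cue.

## 2 Retrieval: the two-timescale model in memory coordinates

Let $\xi^1,\dots,\xi^P\in\{-1,1\}^N$, with $P\ge3$ and indices taken modulo $P$, and let $M=N^{-1/2}[\xi^1,\dots,\xi^P]$. With time in units of $\tau_z$ and $\varepsilon=\tau_x/\tau_z$, the model of Betteti et al. (2026a) is

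$$
\varepsilon\dot x=-x+M\,\mathrm{diag}(z\odot z)M^\top\Psi(x),\qquad \dot z=-z+\tfrac{\kappa}{\sqrt N}AM^\top\Psi(x). \tag{1}
$$

Here $\kappa>0$ is the gain and $A$ is the cyclic shift $\mu\mapsto\mu+1$. The map $\Psi$ applies to each coordinate an odd, nondecreasing, 1-Lipschitz function $\psi$ with $|\psi|\le1$.

**Assumption 1 (Balanced memories).** Every vector of $\{-1,1\}^P$ occurs equally often among the rows $(\xi_i^1,\dots,\xi_i^P)$, $i=1,\dots,N$.

Balanced memories are orthogonal, and they describe independent random memories in the limit $N\to\infty$ at fixed $P$. Theorem 5 treats random memories at finite $N$.

The component of $x$ orthogonal to the memories decays like $e^{-t/\varepsilon}$, and we take it to be zero. For $x=\sum_\mu y_\mu\xi^\mu$, system (1) is exactly

$$
\varepsilon\dot y_\mu=-y_\mu+z_\mu^2m_\mu,\qquad \dot z_\mu=-z_\mu+\kappa m_{\mu-1},\qquad m_\mu=\mathbb E[\sigma_\mu\psi(\sigma\cdot y)], \tag{2}
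$$

where $\sigma$ is uniform on $\{-1,1\}^P$. The number $m_\mu$ is the overlap of $\Psi(x)$ with $\xi^\mu$. A solution *collapses* if it tends to the origin.

**Remark 1.** The sign of each $y_\mu$ is conserved, and reversing the signs of $y_\mu$ and $z_{\mu+1}$ is a symmetry of (2). We may therefore assume $y\ge0$. If some $z_\mu$ then stays negative, it tends to zero, and so in turn do $y_\mu,z_{\mu+1},y_{\mu+1},\dots$ Up to symmetry, every solution that does not collapse thus enters the forward invariant orthant $y,z\ge0$. All solutions of (2) below are taken in this orthant.

Averaging over $\sigma_\mu$ and $\sigma_\rho$, with $d=y_\rho-y_\mu$ and $R=\sum_{\nu\ne\mu,\rho}\sigma_\nu y_\nu$, gives

$$
m_\rho-m_\mu=\tfrac12\mathbb E[\psi(R+d)-\psi(R-d)]=a_{\mu\rho}\,(y_\rho-y_\mu),\qquad 0\le a_{\mu\rho}\le1. \tag{3}
$$

This is the Schur–Ostrowski property of the gradient of a symmetric convex function. We call $\mu$ a *leader* if $y_\mu$ is maximal. By (3), a leader also has maximal overlap. A state is *uniform* if all $y_\mu$ are equal and all $z_\mu$ are equal. A *mixture* is a nonzero uniform equilibrium.

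## 3 Reasoning: an energy that counts peaks

This section states the results, and the proofs are in the Appendix. List the variables in the order in which they drive one another, and take differences between consecutive memories:

$$
u_{2\mu-1}=z_\mu,\qquad u_{2\mu}=\kappa y_\mu,\qquad w_k=u_{k+2}-u_k .
$$

These sequences are $2P$-periodic in $k\in\mathbb Z$. By (2) and (3),

$$
\begin{aligned}
\varepsilon\dot w_{2\mu}&=(z_{\mu+1}^2a_{\mu,\mu+1}-1)\,w_{2\mu}+\kappa(z_\mu+z_{\mu+1})m_\mu\,w_{2\mu-1},\\
\dot w_{2\mu+1}&=-w_{2\mu+1}+a_{\mu,\mu+1}\,w_{2\mu}.
\end{aligned}\tag{4}
$$

Along any solution this has the form

$$
\dot w_k=p_k(t)w_k+q_k(t)w_{k-1},\qquad q_k\ge0. \tag{5}
$$

The competition among memories has been absorbed into the coefficients.

A *peak* is a pair of integers $i<j$ with $w_i>0>w_j$. Peaks $(i_1,j_1),\dots,(i_r,j_r)$ are *separate* if $i_1<j_1<\dots<i_r<j_r<i_1+2P$. The **energy** $\mathcal E$ of a state is its largest number of separate peaks, that is, half the number of cyclic sign changes of $w$. It is lower semicontinuous and vanishes exactly at uniform states.

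### 3.1 Order: no skipping and no reversal

A *cue at $\nu$* is a state with all $y_\mu>0$ that is of one of two kinds.

- *Single-peaked:* $\mathcal E=1$, and $\nu$ is the only leader.
- *Noisy:* $\kappa y_\nu\ge1$ and $z_\nu\ge1$, while all other $\kappa y_\mu$ and $z_\mu$ are smaller than $\vartheta=\frac14\min\{1,\sqrt\varepsilon\}$.

A noisy cue may have many small peaks. The condition $y_\mu>0$ is needed for replay, because a coefficient that vanishes once vanishes forever.

**Theorem 1 (Energy and order).** *Let $\kappa,\varepsilon>0$ be arbitrary.*

1. *$\mathcal E$ is nonincreasing along every solution.*
2. *From a cue at $\nu$ there are handover times $0=t_0\le t_1\le\cdots$ in $[0,\infty]$, with $t_j\to\infty$, such that $\nu+j$ is a leader at every finite time in $[t_j,t_{j+1}]$. If $\psi$ is strictly increasing, the finite $t_j$ are distinct and $\nu+j$ is the only leader on $(t_j,t_{j+1})$.*
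3. *Unless this solution collapses, $\mathcal E=1$ from some time on.*

### 3.2 Progress: no stalling

Theorem 1 allows the handovers to stop. The next result shows that this happens only if all distinctions between memories fade.

**Theorem 2 (No stalling).** *Let $\varepsilon\le1/2$, and consider any solution at any gain. If some memory is a leader at all large times, then $w(t)\to0$.*

Equilibria do not depend on $\varepsilon$. Hence, for all parameters, every equilibrium is uniform up to the symmetries of Remark 1. None of the partial mixtures of the static Hopfield model survives.

### 3.3 Outcomes: replay, collapse and one spurious attractor

A cued solution *replays* if all $t_j$ are finite, $\sup_j(t_{j+1}-t_j)<\infty$, and $\liminf_{t\to\infty}\|w(t)\|>0$. For odd $P$, set

$$
\gamma_P=2^{1-P}\binom{P-1}{(P-1)/2},\qquad \kappa_{\rm mix}=\gamma_P^{-3/2}\sim(\pi P/2)^{3/4}.
$$

For even $P$, set $\kappa_{\rm mix}=\infty$. For HardTanh, a gain is *exceptional* if some mixture has $y_\mu=1/k$ with $1\le k\le P-2$ and $k\equiv P \pmod 2$. There are fewer than $P/2$ such gains.

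**Theorem 3 (Classification).** *Let $P\ge5$ and $\varepsilon\le1/2$.*

1. *Suppose that $\psi$ is HardTanh and $\kappa<\kappa_{\rm mix}$ is not exceptional, or that $\psi=\tanh$ and $\kappa\le\frac2{\sqrt3}\kappa_{\rm mix}$. Then every cue either collapses or replays.*
2. *Suppose that $\psi$ is HardTanh and $\kappa>\kappa_{\rm mix}$ is not exceptional. Then the mixture $y_\mu=\kappa^2\gamma_P^3$, $z_\mu=\kappa\gamma_P$ is asymptotically stable and attracts some cues. Every other cue collapses or replays.*

The values $P=5$, $\kappa=5$, $\varepsilon=1/5$, $\psi=\tanh$ simulated by Betteti et al. (2026b) fall under the first case. The role of parity echoes the stability of odd mixtures in the static model (Amit et al., 1985).

Small single-peaked cues collapse at every gain. The following bounds show that replay also occurs.

**Proposition 4 (Gain bounds).**

1. *If $\kappa^2<P$, every solution collapses.*
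2. *Let $\psi$ be HardTanh or $\tanh$, and let $\varepsilon\le1/2$. Consider a noisy cue with $z_\nu\in[\kappa/2,\kappa]$, $y_\nu=z_\nu^2$, $\sum_{\mu\ne\nu}y_\mu\le1$ and $\min_\mu\kappa y_\mu\ge\delta>0$. Suppose that, for a suitable absolute constant $C$,*
$$\kappa\ge C,\qquad \kappa^2\ge C(\log\kappa)^3\big(P\log\kappa+\varepsilon\log(1/\delta)\big).$$
*Then the cue replays, and each memory in turn has overlap at least $1-2\kappa^{-4}$ for a time at least $0.9\log\kappa$.*

The least gain at which a balanced cycle can be replayed is therefore $P^{1/2+o(1)}$. The threshold $\kappa=4$ of Betteti et al. (2026a) belongs to the reduced map, which neglects the time that a long-suppressed memory needs to regrow.

### 3.4 Scope: random memories and other architectures

**Theorem 5 (Random memories).** *Let $\psi=\tanh$, with $P,\varepsilon,\kappa$ as in Theorem 3(1). Fix a compact set $\mathcal C$ of cues and a number $r>0$. Let the entries of the memories be independent uniform signs. There is $c>0$, independent of $N$, such that the following holds with probability at least $1-2^{P+1}e^{-cN}$.*

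*Every solution of (1) with initial coordinates $(y,z)\in\mathcal C$ collapses or replays. Until $\|(y,z)\|$ first falls to $r$, its leader changes only from a memory to its successor. If $\mathcal C$ consists of one cue satisfying Proposition 4(2), that cue replays.*

The energy does not depend on the quadratic form of the saliency.

**Proposition 6 (Other sequence networks).** *In (2), replace $z_\mu^2m_\mu$ by $G(m_\mu,z_\mu)/\mathcal Z(y,z)$. Here $G\ge0$ and $\mathcal Z>0$ are $C^1$ on the orthant, and $\partial_zG>0$ for $m,z>0$. Suppose that $\psi$ is strictly increasing, or replace $m$ by $y$. Then Theorem 1(1), and Theorem 1(2) for single-peaked cues, hold along every global solution.*

*For $G=\beta m+z$ and $\mathcal Z=1$, with $m$ as in (2) and $\kappa>\beta\ge0$, Theorem 2 holds for every $\varepsilon>0$.*

The additive case is the graded-response Kleinfeld–Sompolinsky–Kanter network with an exponential synaptic kernel. Taking $\mathcal Z$ to be a partition function covers the IDP architecture with a softmax memory layer. It also covers the network of Karuvally et al. (2025), where $m=y$ and orthogonal memories suffice.

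## 4 Conclusions

The number of peaks plays for sequential retrieval the role that the Hopfield energy plays for static retrieval. It is monotone at all parameter values, and its lowest nonzero level carries a single train of recall that can only advance. A timescale ratio of two is enough to exclude stalling. The alternative between collapse and sustained retrieval, predicted by the reduced theory, holds for the full HardTanh network up to one explicit spurious attractor.

Some questions remain open. We do not prove that a replaying solution becomes periodic. The Poincaré–Bendixson theorem of Mallet-Paret and Smith does not apply, because only the differences form a cyclic system. We do not know whether Theorem 2 needs the condition $\varepsilon\le1/2$. Finally, Theorem 5 keeps $P$ fixed as $N$ grows, so it makes no claim about capacity.

## References

- Amit, D. J., Gutfreund, H., Sompolinsky, H. (1985). Spin-glass models of neural networks. *Phys. Rev. A* 32.
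- Betteti, S., Baggio, G., Zampieri, S. (2026a). A dynamical theory of sequential retrieval in input-driven Hopfield networks. arXiv:2603.03201.
- Betteti, S., Martin, M., Pedersen, M. G., Zampieri, S., Baggio, G. (2026b). Memory flows: geometry and dynamics of sequential retrieval in input-driven Hopfield networks. arXiv:2611.09995.
- Chaudhry, H. T., Zavatone-Veth, J. A., Krotov, D., Pehlevan, C. (2023). Long sequence Hopfield memory. arXiv:2306.04532.
- Chossat, P., Krupa, M. (2014). Heteroclinic cycles in Hopfield networks. arXiv:1411.3909.
- Herz, A. V. M., Li, Z., van Hemmen, J. L. (1991). Statistical mechanics of temporal association in neural networks with transmission delays. *Phys. Rev. Lett.* 66.
- Hofbauer, J., Mallet-Paret, J., Smith, H. L. (1991). Stable periodic solutions for the hypercycle system. *J. Dynam. Differential Equations* 3.
- Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79.
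- Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS* 81.
- Hutson, V. (1984). A theorem on average Liapunov functions. *Monatsh. Math.* 98.
- Karuvally, A., Lertsaroj, P., Sejnowski, T. J., Siegelmann, H. T. (2025). Exponential dynamic energy network for high capacity sequence memory. arXiv:2510.24965.
- Kleinfeld, D. (1986). Sequential state generation by model neural networks. *PNAS* 83.
- Mallet-Paret, J., Smith, H. L. (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations* 2.
- Matano, H. (1982). Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *J. Fac. Sci. Univ. Tokyo* 29.
- Smith, H. L. (1990). A discrete Lyapunov function for a class of linear differential equations. *Pacific J. Math.* 144.
- Sompolinsky, H., Kanter, I. (1986). Temporal association in asymmetric neural networks. *Phys. Rev. Lett.* 57.
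- Zhang, C., Dangelmayr, G., Oprea, I. (2013). Storing cycles in Hopfield-type networks with pseudoinverse learning rule: retrievability and bifurcation analysis. arXiv:1308.5201.

## 5 Appendix

### 5.1 Preliminaries: cyclic systems and collapse

Let $w$ solve (5) with measurable, locally bounded coefficients that are periodic in $k$. By uniqueness, $w$ vanishes either identically or at no time.

A *positive path* on $[0,t]$ consists of sites $k,k+1,\dots,k+n$ and times $0=r_0\le\dots\le r_{n+1}=t$ such that $w_{k+h}>0$ on $[r_h,r_{h+1}]$ for each $h$. It ends at $(k+n,t)$. Negative paths are defined likewise. A path occupies both sites at a jump, so paths of opposite signs cannot meet or cross.

The next lemma collects standard facts in a form that allows $q_k$ to vanish, as it does for HardTanh.

**Lemma 7.**

(a) *Every $(k,t)$ with $w_k(t)\ne0$ is the end of a path of the same sign.*

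(b) *If one coordinate of $w$ is eventually nonnegative or eventually nonpositive, then so is each coordinate.*

(c) *Suppose that all $q_k>0$, and that $t^*>0$ and $w(t^*)\neq0$. On some interval $(t^*-h,t^*)$ no coordinate vanishes, and each $w_k$ with $w_k(t^*)=0$ has the sign opposite to that of $w_{k-1}$.*

*Proof.* (a) Call $(k,t)$ bad if $w_k(t)>0$ and no positive path ends there. Let $v(t)$ be the supremum of $w_k(r)$ over bad points with $r\le t$, or zero if there are none.

If $(k,t)$ is bad, there is $s<t$ with $w_k(s)=0$ and $w_k>0$ on $(s,t]$. For $r\in(s,t]$, either $w_{k-1}(r)\le0$ or $(k-1,r)$ is bad. Variation of constants then gives $v(t)\le C\int_0^tv$ on bounded intervals, and Gronwall's inequality gives $v=0$. The same argument applies to $-w$.

(b) If $w_{k-1}$ eventually keeps a weak sign, then $w_k\exp(-\int p_k)$ is eventually monotone, so it too eventually keeps a weak sign. Continue around the cycle.

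(c) If $w_k(t^*)=0$, then
$$w_k(t)=-\int_t^{t^*}e^{-\int_t^rp_k}\,q_k(r)\,w_{k-1}(r)\,dr .$$
Induct on $k$, starting from a coordinate that is nonzero at $t^*$. ∎

Averaging over $\sigma_\mu$ alone, with $R=\sum_{\nu\ne\mu}\sigma_\nu y_\nu$, gives

$$
m_\mu=\tfrac12\mathbb E[\psi(R+y_\mu)-\psi(R-y_\mu)]\in[0,\min\{y_\mu,1\}]. \tag{6}
$$

Hence

$$
\dot u_k\le-u_k+u_{k-1}\quad(k\text{ odd}),\qquad \varepsilon\dot u_k\le(u_{k-1}^2-1)u_k\quad(k\text{ even}). \tag{7}
$$

With $\bar\kappa=2\max\{\kappa,1\}$, every solution enters and stays in the box $\mathcal B=\{0\le z_\mu\le\bar\kappa,\ 0\le y_\mu\le\bar\kappa^2\}$. By (7), the set $\{\max_ku_k\le1/2\}$ is forward invariant and attracted to the origin. The collapsing states therefore form a relatively open set.

**Lemma 8.** *There is $c_0>0$ such that every solution that does not collapse satisfies $u_k(t)\ge c_0$ for all $k$ and all large $t$.*

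*Proof.* By (7), there is $T_0$ with the following two properties in $\mathcal B$.

- If $z_\mu\le1/2$ on $[t,t']$, then $\kappa y_\mu\le1/4$ on $[t+T_0,t']$.
- If $\kappa y_\mu\le1/4$ on $[t,t']$, then $z_{\mu+1}\le1/2$ on $[t+T_0,t']$.

So if some $u_k$ stays at most $1/4$ for a time $2PT_0$, the solution collapses. Otherwise each $u_k$ exceeds $1/4$ in every interval of that length. Since $\dot u_k\ge-\max\{1,1/\varepsilon\}u_k$, the bound follows. ∎

### 5.2 Energy and order: proof of Theorem 1

**Monotonicity.** Take $r$ separate peaks at time $t$. By Lemma 7(a), choose paths ending at $i_1,j_1,\dots,i_r,j_r$, and add the translate of the first path by $2P$. Consecutive paths have opposite signs, so their starting sites are in the same strict order. They give $r$ separate peaks at time $0$. The origin of time is arbitrary, so part 1 follows.

**Small peaks stay small.** Consider a noisy cue, say at $\nu=1$. Let $\bar u_k$ solve (7) with equality and $\bar u_k(0)=\vartheta$. It depends only on the parity of $k$, stays in $(0,\vartheta]$, and tends to zero.

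We have $\bar u_0\le\vartheta e^{-3t/(4\varepsilon)}$, and so $\int_0^\infty\bar u_1\le\vartheta(1+4\varepsilon/3)$. It follows that $\varepsilon^{-1}\int_0^\infty\bar u_1^2\le\vartheta^2(1/\varepsilon+4/3)<1$. Therefore

$$
\bar u_0(t)\le e\vartheta\, e^{-t/\varepsilon}<e^{-t/\varepsilon}\le\kappa y_1(t)\le\max_\mu\kappa y_\mu(t). \tag{8}
$$

Call a site $k$ *loud* if $u_k\ge\bar u_k$, and *quiet* otherwise. Call a peak $(i,j)$ loud if its window $\{i,\dots,j+1\}$ contains a loud site.

Follow a peak $(i,j)$ along a positive and a negative path, and suppose that its window is quiet at time $0$. We claim that it stays quiet. Between jumps, no site $k>i$ can be the first to become loud, by comparison in (7), because its predecessor lies in the window. Nor can the site $i$, because $u_i<u_{i+2}$ and $i+2$ lies in the window. A jump of $i$ shrinks the window. A jump of $j$ adds the site $j+2$, which is quiet because $u_{j+2}<u_j$. This proves the claim.

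Separate loud peaks at time $t$ thus come from separate loud peaks at time $0$. At time $0$ the loud sites are $1$ and $2$ modulo $2P$, and $w_0>0$, $w_1<0$, $w_2<0$. For any loud peak, the interval $[i,j]$ therefore contains a multiple of $2P$, and two separate peaks cannot both do so. Together with (8), this proves:

> (∗) At no time are there two separate loud peaks. If $\mu$ is a leader at time $t^*$, the site $2\mu$ is loud at all times near $t^*$.

For a single-peaked cue, declare all sites loud. Then (∗) follows from part 1.

If the solution does not collapse, Lemma 8 shows that all sites are eventually loud. Since $w\ne0$, part 3 follows.

**Ties, for strictly increasing $\psi$.** In this case $y,z,m>0$ for $t>0$, and we may take all $q_k>0$. Fix $t^*>0$, and consider the signs just before $t^*$ given by Lemma 7(c). A *descent* is an index $k$ with $w_k>0>w_{k+1}$. Descents that are distinct modulo $2P$ give separate peaks.

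If all memories were leaders at $t^*$, then all $w_{2\mu}(t^*)$ would vanish. Just before $t^*$ there would be at least $P\ge3$ sign changes, hence two loud descents. This contradicts (∗).

Let $\{\alpha,\dots,\alpha'\}$ be a maximal arc of leaders at $t^*$. Then $w_{2\alpha-2}>0>w_{2\alpha'}$, and $w_{2\mu}(t^*)=0$ for $\alpha\le\mu<\alpha'$. Just before $t^*$, the list $w_{2\alpha-2},\dots,w_{2\alpha'}$ contains a descent and has at least $\alpha'-\alpha$ sign changes. Each of its descents is loud, since its window contains the site of a leader.

By (∗), there is only one such arc, and its list has exactly one sign change. Thus $\alpha'\le\alpha+1$. If $\alpha'=\alpha+1$, that sign change is $w_{2\alpha-1}>0>w_{2\alpha}$. Moreover $w_{2\alpha-1}(t^*)\ne0$, since otherwise Lemma 7(c) would give a second change. By (4), we obtain:

> (∗∗) At each positive time, either the leader is unique, or the leaders are exactly $\alpha$ and $\alpha+1$, with $z_{\alpha+1}>z_\alpha$ and $\dot y_{\alpha+1}>\dot y_\alpha$.

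The tie times form a closed set of isolated points that excludes $0$, and each tie passes the lead to the successor. This proves part 2 for strictly increasing $\psi$.

**General $\psi$.** Apply the above to $(1-\eta)\psi+\eta\tanh$ with the same cue. As $\eta\to0$, the solutions converge locally uniformly. Along a subsequence, every handover time converges to some $t_j\in[0,\infty]$. In the limit, $\nu+j$ is a leader on $[t_j,t_{j+1}]$, and $z_{\nu+j}\ge z_{\nu+j-1}$ at each finite $t_j$ with $j\ge1$.

If the $t_j$ had a finite limit $t^*$, these inequalities would force all $y_\mu(t^*)$ to agree and all $z_\mu(t^*)$ to agree. This is impossible because $w(t^*)\neq0$. ∎

### 5.3 Progress: proof of Theorem 2

We may assume that the solution does not collapse.

**The ranking freezes.** For every lag $l$, the differences $u_{k+2l}-u_k$ solve a system of the form (5), by the computation that gave (4). If $\nu$ is eventually a leader, then $y_{\nu+l}-y_\nu$ is eventually nonpositive. By Lemma 7(b), every difference $y_\rho-y_\mu$ eventually keeps a weak sign.

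Take any solution defined on all of $\mathbb R$ inside the $\omega$-limit set. It suffices to show that it is uniform. It is bounded and satisfies $u_k\ge c_0$. Its functions $y_\mu$ are totally ordered pointwise, and by (3) so are its functions $m_\mu$. Boundedness also gives

$$
z_{\mu+1}(t)=\kappa\int_0^\infty e^{-r}m_\mu(t-r)\,dr. \tag{9}
$$

If all $m_\mu$ coincide, then so do all $z_\mu$. The analogous integral formula for $y_\mu$ then shows that the solution is uniform. Suppose from now on that the $m_\mu$ do not all coincide.

**An inverted pair.** Group equal functions $m_\mu$ into classes, ordered by size. Call a class *rising* if it has a member $\mu$ with $\mu-1$ in a higher class, and *falling* if it has a member $\mu$ with $\mu-1$ in a lower class.

No class is closed under $\mu\mapsto\mu-1$, so each is rising or falling. The lowest class is rising and the highest is not. Hence the class just above the highest rising class exists and is falling. (This is the familiar step by which a cycle of an interval map yields an inverted edge.) We obtain $\mu$ and $\rho$ with

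$$
m_{\rho-1}\le m_\mu\le m_\rho\le m_{\mu-1},\qquad m_\mu\not\equiv m_\rho .
$$

Put $H=z_{\rho+1}$, $L=z_{\mu+1}$, $\Delta=H-L$ and $D=y_\rho-y_\mu$. By (3) and (9),

$$
D\ge0,\qquad z_\rho\le L\le H\le z_\mu,\qquad \dot\Delta+\Delta=\kappa(m_\rho-m_\mu)\ge0, \tag{10}
$$

and $\Delta>0$ from some time on.

**A second Lyapunov function.** Let $X=\varepsilon\kappa D+HL\Delta$. By (2) and (10),

$$
\begin{aligned}
\varepsilon\kappa\dot D&\le-\kappa D+L^2\kappa m_\rho-H^2\kappa m_\mu,\\
\tfrac{d}{dt}(HL\Delta)&=-3HL\Delta+(2HL-L^2)\kappa m_\rho+(H^2-2HL)\kappa m_\mu .
\end{aligned}
$$

Adding these gives
$$\dot X\le-\kappa D-3HL\Delta+2HL(\dot\Delta+\Delta).$$
Now use $2\varepsilon\le1$, $HL\le X/\Delta$ and $\dot\Delta+\Delta\ge0$ to obtain

$$
\dot X\le-2X-HL\Delta+\frac{2X}{\Delta}(\dot\Delta+\Delta).
$$

Consequently

$$
\frac{d}{dt}\frac{X}{\Delta^2}\le-\frac{HL}{\Delta}\le-L\le-c_0 .
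$$

A positive function cannot decrease at this rate forever. This contradiction proves the theorem. ∎

### 5.4 Outcomes: proof of Theorem 3

Let $S_n$ be a sum of $n$ independent uniform signs, let $U$ be independent and uniform on $[-1,1]$, and put $\theta=2\pi/P<\pi/2$. At a uniform state $y_\mu=s$, $z_\mu=\zeta$, the common overlap is

$$
\bar m(s)=P^{-1}\mathbb E[S_P\psi(sS_P)]=s\,\mathbb E\,\psi'\big(s(S_{P-1}+U)\big).
$$

This function is nondecreasing. A mixture satisfies $s=\zeta^2\bar m=\kappa^2\bar m^3$.

Under our hypotheses, $\psi$ is $C^1$ near every value of $sS_{P-2}$ at a mixture. As the state approaches the mixture, the coefficients $a_{\mu,\mu+1}$ can thus be taken to converge to $a=\mathbb E\psi'(sS_{P-2})$. Put $b=\zeta^2a=sa/\bar m$. We call the mixture *repelling* if

$$
b\,(1+2\cos\theta)\ge1. \tag{11}
$$

#### 5.4.1 Which mixtures are repelling

Let $k\ge0$ have the parity of $P$, and let $k<h\le k+2$. Then

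$$
\begin{aligned}
\Pr(|S_{P-1}+U|<h)&\le\Pr(|S_{P-2}|\le k)+\Pr(S_{P-2}=k+2)\\
&\le\frac{k+2}{k+1}\Pr(|S_{P-2}|<h).
\end{aligned}\tag{12}
$$

The right side of the first line equals $\Pr(|S_{P-1}|\le k+1)$. The second line holds because $\{|S_{P-2}|\le k\}$ consists of $k+1$ values, each at least as likely as $k+2$.

Write $\psi'(x)=\int\mathbf 1\{|x|<r\}\,d\varrho(r)$. Here $\varrho$ is the unit mass at $1$ for HardTanh, and $d\varrho=-\psi''(r)\,dr$ on $(0,\infty)$ for $\tanh$. We integrate (12) with $h=r/s$.

*Even $P\ge6$.* We get $b\ge1/2$, while $1+2\cos\theta\ge2$. Every mixture is repelling.

*Odd $P\ge5$, HardTanh.* Now $1+2\cos\theta>1.6$. If $s<1$, then (12) gives $b\ge2/3$, so the mixture is repelling. The case $s=1$ is exceptional.

If $s>1$, all neurons are strictly saturated, so $m$ is locally constant with entries $\Pr(S_{P-1}=0)=\gamma_P$. The mixture is then asymptotically stable by (2), and $s=\kappa^2\gamma_P^3$. It exists exactly when $\kappa>\kappa_{\rm mix}$. Raising one $y_\nu$ slightly produces a single-peaked cue that converges to it.

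*Odd $P\ge5$, $\tanh$.* Since $\bar m\le\gamma_P$, the bound on $\kappa$ gives $s\le4/3$. Since $\Pr(|S_{P-2}|=1)=2\gamma_P$, we also have $a\ge2\gamma_P\psi'(s)$. Hence $b\ge2s/\cosh^2s$. This function is log-concave and exceeds $0.64$ at $s=1/2$ and at $s=4/3$, so (11) holds between these values.

For $s\le1/2$, apply (12) when $r>s$. When $r\le s$, use $\Pr(|S_{P-1}+U|<r/s)=\gamma_Pr/s$. This gives

$$
\frac{\bar m}{s}\le\frac32a+\gamma_P\Big(\frac{\psi(s)}s-\psi'(s)\Big),\qquad\text{so}\qquad \frac1b\le1+\frac{\sinh2s}{4s}<1.6 .
$$

Again every mixture is repelling.

#### 5.4.2 Growth near a repelling mixture

The two roots of

$$
(\varepsilon\lambda+1-b)(\lambda+1)=2be^{i\theta} \tag{13}
$$

are nonreal and have a real sum. Choose the one with $\operatorname{Im}\lambda>0$. Both factors in (13) then have arguments in $(0,\pi)$. These arguments add up to $\theta$, so both lie in $(0,\theta)$.

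If $\operatorname{Re}\lambda\le0$, then
$$1-b\ge\operatorname{Re}(\varepsilon\lambda+1-b)\operatorname{Re}(\lambda+1)>2b\cos\theta,$$
contrary to (11). Thus $\operatorname{Re}\lambda>0$. Define

$$
\Lambda(w)=\sum_{\mu=1}^Pe^{i\mu\theta}\Big(\varepsilon w_{2\mu}+\frac{2\zeta^2}{1+\lambda}w_{2\mu-1}\Big).
$$

By (4) and (13), $\dot\Lambda=\lambda\Lambda+o(1)\|w\|$ as the state approaches the mixture.

We claim that $|\Lambda(w)|\ge c\|w\|$ whenever $\mathcal E\le1$. Write $\Lambda=\sum_{k=1}^{2P}c_ke^{i\varphi_k}w_k$, where $c_k>0$ depends only on the parity of $k$. Since $0<\arg(1+\lambda)<\theta$, the points $e^{i\varphi_k}$ are distinct and go once around the circle in order. The even entries of $w$ sum to zero, and so do the odd ones, whence $\sum_kc_kw_k=0$.

If $\mathcal E=1$, the sites split into two arcs, with $w\ge0$ on the first and $w\le0$ on the second. Choose $\varphi$ and $h$ so that $\cos(\varphi_k-\varphi)-h$ is positive on the first arc and negative on the second. Then

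$$
\operatorname{Re}(e^{-i\varphi}\Lambda)=\sum_kc_k\big(\cos(\varphi_k-\varphi)-h\big)w_k>0 .
$$

The vectors $w$ with $\mathcal E\le1$ form a closed cone, so the claim follows by compactness. Near the mixture, every solution with $\mathcal E=1$ therefore satisfies

$$
\tfrac{d}{dt}|\Lambda|\ge\tfrac12(\operatorname{Re}\lambda)|\Lambda|,\qquad c\|w\|\le|\Lambda|\le c^{-1}\|w\|. \tag{14}
$$

#### 5.4.3 From local growth to replay

Let $K$ be the set of states in $\mathcal B$ with $\mathcal E\le1$ whose solution tends neither to the origin nor, in case 2, to the stable mixture. This set is compact and forward invariant. By Theorem 1(3), every cued solution that has neither limit enters $K$.

Uniform solutions obey $\varepsilon\dot s=-s+\zeta^2\bar m(s)$ and $\dot\zeta=-\zeta+\kappa\bar m(s)$. The pair $(\dot s,\dot\zeta)$ solves, almost everywhere, a linear system with nonnegative off-diagonal coefficients. If its entries ever share a weak sign, they keep it. Otherwise neither entry ever vanishes. In both cases $s$ and $\zeta$ are eventually monotone. So every uniform solution in $K$ converges to a mixture, which is repelling by Section 5.4.1.

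We now argue as for average Lyapunov functions (Hutson, 1984). In $\mathcal B$ we have $\|\dot w\|\le C\|w\|$. Combined with (14) and continuous dependence, this gives each uniform state of $K$ a neighborhood in $K$ and a time, at least $1$, at which $\|w\|$ has at least doubled for every solution starting in that neighborhood.

By compactness there are $\eta>0$ and $T$ with the following property. From any state of $K$ with $\|w\|\le\eta$, the norm at least doubles at some time in $[1,T]$. A nonuniform solution in $K$ must therefore exceed $\eta$, and whenever it falls back to $\eta$ it exceeds $\eta$ again within time $T$. Hence

$$
\|w(t)\|\ge c_1:=\eta e^{-CT}\quad\text{for all large }t. \tag{15}
$$

Suppose finally that some memory were a leader on arbitrarily long time intervals. A limit of time translates would be a solution with a permanent leader and $\|w\|\ge c_1$. This contradicts Theorem 2. So all $t_j$ are finite, their gaps are bounded, and the cue replays. ∎

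### 5.5 Gain bounds: proof of Proposition 4

**Part 1.** Bessel's inequality gives $\|m\|_2\le1$, so $\limsup\|z\|_2\le\kappa$. On a solution that does not collapse, $\sum_\mu\log y_\mu$ is eventually bounded by Lemma 8. But (6) gives $\varepsilon\frac{d}{dt}\sum_\mu\log y_\mu\le\|z\|_2^2-P$. Hence $\kappa^2\ge P$.

**Part 2.** Write $\ell=\log\kappa$ and $c=1/3000$. All estimates below hold once $\kappa$ exceeds an absolute constant. We may assume $\delta\le e^{-3P\ell/\varepsilon}$, at the cost of changing $C$.

Within the forward invariant box $0\le z_\mu\le\kappa$, $0\le y_\mu\le\kappa^2$, define $\mathcal D_\nu$ by

$$
y_\nu\ge10\ell,\qquad z_\nu\ge c\kappa/\ell,\qquad Y:=\sum_{\mu\ne\nu}y_\mu\le7\ell,\qquad z_\mu\le\ell\ \ (\mu\ne\nu).
$$

The cue lies in $\mathcal D_\nu$. Consider any solution that starts in $\mathcal D_\nu$ with all $\kappa y_\mu\ge\delta$. We show by induction that it passes from each such set to the next in time at most $3\ell$.

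*Dwell.* Let $g=y_\nu-Y$, which starts at $3\ell$ or more. While $g\ge2\ell$, formula (6) gives $m_\nu\ge1-2\kappa^{-4}$ and $m_\mu\le4\kappa^{-4}y_\mu$ for $\mu\ne\nu$. Consequently

$$
Y\le7\ell e^{-3t/2},\qquad z_\mu\le z_\mu(0)e^{-t}+1/\kappa\quad(\mu\ne\nu+1).
$$

If this phase lasted until time $2\ell$, we would have $z_\nu\le2$ after time $\ell$, and then $y_\nu(2\ell)\le5$, which is impossible. So $g$ first reaches $2\ell$ at some time $t'\le2\ell$.

At that time $0\ge\varepsilon\dot g\ge-2\ell+z_\nu^2/2-1$, so $z_\nu^2\le5\ell$. Since $z_\nu\ge(c\kappa/\ell)e^{-t}$, this forces $t'\ge0.9\ell$. At time $t'$ we therefore have

$$
y_\nu\le5\ell,\quad z_\nu^2\le5\ell,\quad \kappa Y\le\tfrac14,\quad z_{\nu+1}\ge\tfrac\kappa2,\quad z_\mu\le\tfrac14\ \ (\mu\ne\nu,\nu+1).
$$

*Handover.* Restart the clock. Stop at the first time when $y_{\nu+1}=11\ell$, or $z_{\nu+2}=1/2$, or $t=1+\log(400\ell)$. Until then $z_{\nu+1}>c\kappa/\ell$.

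Apply (7) along the cycle, starting from $z_{\nu+2}\le1/2$. The $y_\mu$ with $\mu\ne\nu,\nu+1$ do not increase, and $z_\mu\le1/4$ for $\mu\ne\nu,\nu+1,\nu+2$. Moreover $z_\nu\le\frac14+(\sqrt{5\ell}-\frac14)e^{-t}$. Using $\varepsilon\le1/2$, we get

$$
z_\nu^2\le\min\{5\ell,\ \tfrac18+10\ell e^{-t}\},\qquad y_\nu\le\min\{5\ell,\ \tfrac18+40\ell e^{-t}\}.
$$

The second stopping event cannot occur. Indeed, (2) gives $\kappa m_{\nu+1}\le\frac{\ell^2}{c^2\kappa}(\varepsilon\dot y_{\nu+1}+y_{\nu+1})$. Inserting this in the equation for $z_{\nu+2}$ and integrating by parts yields $z_{\nu+2}\le\frac14+\frac{11\ell^3}{c^2\kappa}<\frac12$.

The third cannot occur either. During its last unit of time we would have $\sum_{\mu\ne\nu+1}y_\mu\le1/2$. Since $\psi'\ge1/2$ on $[-3/4,3/4]$, formula (6) would give
$$m_{\nu+1}\ge\tfrac12\min\{y_{\nu+1},\tfrac14\}\ge y_{\nu+1}/(88\ell).$$
Then $\varepsilon\log y_{\nu+1}$ would grow by at least $c^2\kappa^2/(88\ell^3)-1$.

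On the other hand, a time of at most $3P\ell$ has passed since the initial time or since the last dwell of $\nu+1$ began. Hence $\kappa y_{\nu+1}\ge\delta e^{-3P\ell/\varepsilon}$, and the growth is at most $3P\ell+\varepsilon\log(11\kappa\ell/\delta)$. For large $C$ this is a contradiction.

So the handover ends with $y_{\nu+1}=11\ell$. The state is then in $\mathcal D_{\nu+1}$, with its four defining inequalities strict. This completes the induction.

Each memory is the only leader during its dwell. Also $\|w\|$ is bounded below, because $g\ge2\ell$ during a dwell and $z_{\nu+1}-z_{\nu+2}\ge1$ during a handover. With Theorem 1, the cue replays. ∎

### 5.6 Scope: proofs of Theorem 5 and Proposition 6

**Proof of Theorem 5.** For arbitrary memories, (2) holds with $\sigma$ distributed according to the empirical law of the rows. If that law is within $\ell^1$-distance $\eta$ of the uniform law, each $m_\mu$ changes by at most $\eta$, uniformly in $y$. By Hoeffding's inequality this event has probability at least $1-2^{P+1}e^{-c(\eta,P)N}$. It suffices to prove the claims for small $\eta$.

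For any memories, $|m_\mu|\le\|y\|_1$. So for small $h$ the open set $\mathcal Q=\{\kappa\|y\|_1<h,\ \|z\|_\infty<h\}$ is attracted to the origin and lies in the ball of radius $r$.

Let $\mathcal G$ be the set of states with $u>0$ and $\mathcal E=1$ in which every zero entry of $w$ lies between two entries of opposite strict signs. This set is open. A balanced solution starting with $y>0$ and $\mathcal E=1$ lies in $\mathcal G$ at all positive times. Indeed, by Lemma 7(c), any other arrangement of zeros would be preceded by strictly more than two sign changes.

The time-one image of $K\cap\{\|w\|\ge c_1\}$ is thus a compact subset of $\mathcal G$. Let $\mathcal N\subset\mathcal G$ be a compact neighborhood of it. By Section 5.4.3, each balanced solution starting in $\mathcal C\cup\mathcal N$ does one of two things. Either it enters $\mathcal Q$, or it lies in the interior of $\mathcal N$ at some time at least $1$, after having had two different sole leaders.

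Both conditions are open in the initial state and in the vector field. By compactness, one of them occurs within a common time $T$, also for the perturbed system when $\eta$ is small.

Until it enters $\mathcal Q$, a perturbed solution therefore consists of pieces of length at most $T$ that start in $\mathcal C\cup\mathcal N$. Every piece that does not end in $\mathcal Q$ has length at least $1$ and contains a change of leader. For small $\eta$, all pieces lie arbitrarily close to the compact set $\Gamma$ swept out by balanced solutions from $\mathcal C\cup\mathcal N$ during $[0,T]$.

At every point of $\Gamma$ we have $w\ne0$, and the alternative (∗∗) holds. For cues this is true by definition. For points of $\mathcal N$ it is true because $\mathcal G$ is open, so they are reached from $\mathcal G$ at a positive time. Both properties persist near $\Gamma$ for small $\eta$. This proves the statement about order, and shows that a solution that never enters $\mathcal Q$ replays.

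For the last assertion, take $\delta$ as in Section 5.5 and consider the compact set $\mathcal D_\nu\cap\{\min_\mu\kappa y_\mu\ge\delta\}$. Every balanced solution from this set returns to its interior after $P$ steps, at a time in $[1,3P\ell]$. Indeed, at that time $\kappa y_\mu\ge10\kappa\ell e^{-3P\ell/\varepsilon}>\delta$, and the box constraints are strict for $\tanh$. The return persists for small $\eta$, so the perturbed solution does not collapse. ∎

**Proof of Proposition 6.** The orthant and the condition $y>0$ are preserved. Since $\mathcal Z$ is common to all memories, the mean value theorem and (3) again give a system of the form (5). Its coefficients satisfy $q_k>0$ for $t>0$ when $y>0$. The proofs of monotonicity and of (∗∗) for single-peaked cues use nothing else.

In the additive case, solutions are bounded, and the argument of Section 5.3 applies up to (10) without the lower bound $c_0$. Put $V=(\beta/\kappa)\Delta-\varepsilon D$. By (10),

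$$
\dot V\ge D+(1-\beta/\kappa)\Delta\ge c|V|
$$

for some $c>0$. A nonzero value of $V$ would make $V$ unbounded forward or backward in time. Thus $V\equiv0$, and the same inequality gives $\Delta\equiv0$. This contradicts $m_\mu\not\equiv m_\rho$. ∎
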